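# On the Exact High-Probability Noise Rate of Clipped Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed gradient noise can be described by two $p$-th moment scales, $p\in(1,2]$: $\sigma_{\mathtt l}$ for its norm and $\sigma_{\mathtt s}$ for its one-dimensional projections. With $d=\sigma_{\mathtt l}^2/\sigma_{\mathtt s}^2$, the best-known high-probability guarantees for Clipped-SGD charge $\sqrt d\ln(1/\delta)$ for confidence $1-\delta$, whereas the minimax rate for Lipschitz objectives charges only $\ln(1/\delta)$. It has been unclear whether the analysis or the algorithm causes this gap. We show that, when the horizon is known and the noise term dominates, the exact charge for Clipped-SGD is $\sqrt d\ln(1/\delta)/\ln(ed)$. The lower bound uses one instance for all rules that choose stepsizes and thresholds from the entire history and from the magnitudes, but not the signs, of the entries of the current gradient. It holds even if the rule knows the minimizer. A preset schedule attains the bound at the last iterate, for Lipschitz or smooth objectives that are convex or strongly convex. Thus the known confidence term can be improved by a logarithmic factor in $d$, and within this class of rules by no more.

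## 1 Introduction

Gradient clipping is the standard way to obtain high-probability guarantees under heavy-tailed noise. Recently, Liu [1] proved that the last iterate of Clipped-SGD enjoys the best rates known for its average iterate. For convex objectives, Lipschitz or smooth, the leading term of those rates is of order

$$D\sigma_{\mathtt s}\left(\frac{d+\sqrt d\,\ell}{T}\right)^{1-\frac1p},\qquad \ell=\ln\frac1\delta .$$

Here $T$ is the horizon, $D$ bounds the initial distance to a minimizer, and $d=\sigma_{\mathtt l}^2/\sigma_{\mathtt s}^2$ is the effective dimension of the noise.

The known minimax lower bound has $d+\ell$ in place of $d+\sqrt d\,\ell$ [2]. Liu [1] points out this gap for each of four function classes, and conjectures that the optimal coefficient of the confidence term is $\sigma_{\mathtt s}$. For Lipschitz objectives, Zhang et al. [4] attain $d+\ell$ with a different method, whose representation may be exponentially large. This says nothing about what Clipped-SGD can achieve. The method has considerable freedom, since its stepsizes and thresholds may react to everything it has observed. We therefore ask:

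*How small can the noise term of Clipped-SGD be made, if its stepsizes and thresholds may be tuned to the instance and adapted along the run?*

### 1.1 Our Contributions

We answer this question for *magnitude-based* rules (Definition 1). Such a rule sees the whole past and the absolute values of the entries of the current gradient. The class contains all schedules analyzed in [1, 2]. Let

$$\psi\triangleq d+\frac{\sqrt d\,\ell}{\ln(ed)},\qquad \varepsilon_T\triangleq\sigma_{\mathtt s}\left(\frac{\psi}{T}\right)^{1-\frac1p}.\tag{1}$$

- For all sufficiently large $T$, we construct an instance in dimension $\lceil d\rceil$ on which every magnitude-based rule fails. With probability at least $2\delta$, all iterates and all their weighted averages have error $\Omega(D\varepsilon_T)$, or $\Omega(\varepsilon_T^2/\mu)$ in the $\mu$-strongly convex case (Theorem 1). The loss is linear, so the result applies to all four classes in [1].

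- On the same instance, the bound also applies to coordinate-wise clipping, sign descent and diagonal AdaGrad. Variants cover unconstrained problems without a regularizer, and momentum with preset hyperparameters in the strongly convex case (Theorem 2).

- With a larger threshold than in [1], the last iterate has noise term $O(D\varepsilon_T)$, or $O(\varepsilon_T^2/\mu)$, in all four classes (Theorems 3 and 4). This improves the confidence term of [1] by the factor $\ln^{1-1/p}(ed)$, or its square.

- Consequently, when noise dominates, Clipped-SGD with the best magnitude-based rule is minimax optimal for Lipschitz objectives exactly when $d=O(1)$ or $\ell=O(\sqrt d\ln(ed))$. For $\ell\ge d$, it loses the factor $(\sqrt d/\ln(ed))^{1-1/p}$ in the convex case.

### 1.2 Related Work

**Upper bounds.** Das et al. [3] obtained the coefficient $\sqrt d$ for $p=2$, with an additional $\ln\ln T$. Liu [2] removed that factor and treated all $p\in(1,2]$, and [1] extended the result to the last iterate and to smooth objectives. Jiang et al. [5] give last-iterate bounds under a single moment assumption, which corresponds to $d=1$.

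In mean estimation, sub-Gaussian estimators attain $d+\ell$ for $p=2$ [9]. Simpler estimators shrink or discard samples according to their norms [10, 11], and the estimator in [11] is optimal when $d\gg\ell^2$.

**Lower bounds.** The bounds in [2, 4] hold for all algorithms and stop at $d+\ell$. Algorithm-specific bounds concern the bias of a fixed clipping level [6, 7], or time-uniform guarantees without a known horizon [8]. To our knowledge, none of them separates Clipped-SGD from the minimax rate in its dependence on $d$.

Our instance borrows two familiar devices. Informative samples are rare, as in [2, 4, 5]. Outliers have the same length as ordinary samples, which is the classical obstacle to norm-based filtering in robust statistics [12, 13]. The main new ingredient is a barrier function that handles history-dependent rules.

## 2 Preliminary

**Notation.** We work in $\mathbb R^k$ with the Euclidean norm. The vector $|g|$ consists of the absolute values of the entries of $g$, and $\mathrm{clip}_\tau(g)=\min\{1,\tau/\|g\|\}g$, with $\mathrm{clip}_\tau(0)=0$. We write $\nabla f(x)$ for a fixed choice of subgradient. Throughout, $\delta\in(0,1/4]$, and the constants hidden in our theorems are absolute.

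**Objective.** The goal is to minimize $F=f+r$ over a nonempty closed convex set $\mathcal X$, starting from $x_1\in\mathcal X$.

**Assumptions.** We use the setting of [1].

**Assumption 1.** $F$ has a minimizer $x_\star\in\mathcal X$ with $\|x_1-x_\star\|\le D$, where $D>0$ is known. We write $F_\star=F(x_\star)$.

**Assumption 2.** The functions $f,r:\mathbb R^k\to\mathbb R$ are convex, and $F(x)-F_\star\ge\frac\mu2\|x-x_\star\|^2$ on $\mathcal X$ for some $\mu\ge0$.

The growth condition follows from the strong star-convexity assumed in [1] (see Lemma 1 there). Our hard instances for $\mu>0$ are strongly convex, so they satisfy both conditions.

**Assumption 3.** $\|\nabla f(x)\|\le G$ on $\mathcal X$.

**Assumption 4.** $\nabla f$ is $L$-Lipschitz on $\mathcal X$, and a bound $G_1\ge\|\nabla f(x_1)\|$ is known.

**Assumption 5.** The oracle satisfies $\mathbb E[g(x;Z)]=\nabla f(x)$. For constants $0<\sigma_{\mathtt s}\le\sigma_{\mathtt l}$ and $p\in(1,2]$, the noise $\xi=g(x;Z)-\nabla f(x)$ obeys

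$$\mathbb E\|\xi\|^p\le\sigma_{\mathtt l}^p,\qquad \mathbb E|\langle v,\xi\rangle|^p\le\sigma_{\mathtt s}^p\qquad\text{for all }x\in\mathcal X\text{ and }\|v\|=1 .$$

## 3 The Exact Noise Rate of Clipped Stochastic Gradient Descent

**Algorithm 1 (Clipped-SGD).** For $t=1,\dots,T$:

1. Draw $g_t=g(x_t;Z_t)$ with a fresh sample $Z_t$.
2. Choose $\tau_t>0$ and $\eta_t>0$, and set $\hat g_t=\mathrm{clip}_{\tau_t}(g_t)$.
3. Set $x_{t+1}=\operatorname{argmin}_{x\in\mathcal X}\ r(x)+\langle\hat g_t,x\rangle+\frac{\|x-x_t\|^2}{2\eta_t}$.

**Definition 1.** A rule for step 2 is *magnitude-based* if $(\tau_t,\eta_t)$ is a measurable function of $g_1,\dots,g_{t-1}$, of $|g_t|$, and of an independent random seed. These functions may depend on $T$, on $\delta$, and on the instance, including $x_\star$ and the noise law.

Since $|g_t|$ determines $\|g_t\|$, the definition includes normalized SGD, soft clipping, quantile clipping and AdaGrad-Norm.

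### 3.1 Lower Bounds

**Theorem 1.** *Fix $p,\sigma_{\mathtt s},\sigma_{\mathtt l},\delta$, constants $G,D>0$ and $\mu\ge0$, and an integer $T\ge\psi$. Let $k=\lceil d\rceil$ and $\theta=\min\{G,\varepsilon_T/2600\}$. There is an instance in $\mathbb R^k$ satisfying Assumptions 1, 2, 3 and 5, in which $f$ is linear, $r(x)=\frac\mu2\|x\|^2$, $\mathcal X$ is a ball, and the law of $g(x;Z)$ does not depend on $x$, with the following property. For every magnitude-based rule, with probability at least $2\delta$,*

$$F(x)-F_\star\ge\frac18\min\left\{\theta D,\frac{\theta^2}{\mu}\right\}\qquad\text{for all }x\in\operatorname{conv}\{x_1,\dots,x_{T+1}\}.$$

*Here $\theta^2/0=\infty$.*

The instance satisfies Assumption 4 with $G_1=G$ and any $L\ge0$. For $\mu>0$, its domain has diameter at most $2G/\mu$, as Theorem 4 of [1] requires. Hence Theorem 1 applies in all four settings of [1]. In each of them, the coefficient $\sigma_{\mathtt s}$ is out of reach for magnitude-based rules.

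On this instance, all entries of $g_t$ have the same absolute value. Coordinate-wise clipping at a common level therefore multiplies $g_t$ by a scalar that depends only on the observed magnitudes. So do the sign map and, with a common initialization across coordinates, diagonal AdaGrad and RMSProp. Theorem 1 covers these methods as well.

The next theorem shows that the obstruction is not caused by the constraint or by the absence of momentum.

**Theorem 2.** *Fix the parameters as in Theorem 1.*

*(i) Given $L>0$, let $\theta=\min\{G/3,LD,\varepsilon_T/2600\}$. There is an instance with $\mathcal X=\mathbb R^k$ and $r=0$ that satisfies Assumptions 1–5 with $\mu=0$ and $G_1=G$, on which every magnitude-based rule has, with probability at least $2\delta$,*

$$\min_{t\le T+1}F(x_t)-F_\star\ge\tfrac38\theta D .$$

*(ii) Let $\mu>0$, and take the instance and the value $\theta$ of Theorem 1, with $\mathcal X$ enlarged to $\mathbb R^k$. Suppose $\hat x=\sum_{t=1}^Tw_tg_t$, where the real weights $w_t$ are measurable functions of $|g_1|,\dots,|g_T|$. Then, with probability at least $2\delta$,*

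$$F(\hat x)-F_\star\ge\frac{3\theta^2}{8\mu}.$$

The weights in (ii) may depend on future magnitudes. This covers offline estimators that reweight samples by their norms. It also covers clipped heavy ball and Adam with decoupled weight decay, started at $x_1=0$ with preset hyperparameters.

### 3.2 General Convex Optimization

For the upper bounds, let $\Lambda\triangleq1+\frac{p-1}2\ln d$. For $n\in\mathbb N$ and $u\ge1$, define

$$N(u)\triangleq d+\frac{\sqrt d\,u}{\Lambda},\qquad \tau(n,u)\triangleq\max\left\{2G\sqrt d,\ \sigma_{\mathtt l}\Big(\frac{n}{N(u)}\Big)^{\frac1p}\right\},\qquad H(n,u)\triangleq\frac{\tau(n,u)N(u)}{\sqrt d}.\tag{2}$$

We abbreviate $u_\delta=\ln(6/\delta)$ and $N=N(u_\delta)$.

**Theorem 3.** *Suppose Assumptions 1, 2 (with $\mu=0$) and 5 hold, together with one of the following:*

- *Assumption 3, in which case $\omega=1$;*
- *Assumption 4, in which case $\omega=0$ and $G\triangleq G_1+3LD$.*

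*For any $T\in\mathbb N$, run Algorithm 1 with*

$$\tau_t=\tau(T,u_\delta),\qquad\eta_t=\frac{D\,(T-t+1)}{33\,T\,\big(H(T,u_\delta)+\omega G\sqrt T\big)}.$$

*Then, with probability at least $1-\delta$,*

$$F(x_{T+1})-F_\star=O\left(\frac{\omega GD}{\sqrt T}+\frac{NGD}{T}+D\varepsilon_T\right).$$

The linearly decaying stepsize comes from [14] and is also used in [1]. The gain comes from the threshold and from the concentration argument.

Suppose that the last term dominates, and that $\varepsilon_T\le G$ (or $\varepsilon_T\le G_1$ in the smooth case). Then, for $T\ge\psi$, Theorems 1 and 3 show that the best worst-case error of a magnitude-based rule is $\Theta(D\varepsilon_T)$. With the other parameters fixed and positive, these conditions hold for all large $T$ in the smooth case. They also do in the Lipschitz case if $p<2$ or $G\le\sigma_{\mathtt l}$.

For example, take $p=2$, $\sigma_{\mathtt l}^2=\operatorname{Tr}\Sigma$ and $\sigma_{\mathtt s}^2=\|\Sigma\|_{\mathrm{op}}$ for a covariance bound $\Sigma$. Then

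$$\varepsilon_T^2=\frac1T\left(\operatorname{Tr}\Sigma+\frac{\sqrt{\operatorname{Tr}\Sigma\,\|\Sigma\|_{\mathrm{op}}}}{\ln(ed)}\,\ln\frac1\delta\right).$$

In the worst case over noise with these two scales, the geometric mean found in [3] is therefore a property of the algorithm, up to the factor $\ln(ed)$.

### 3.3 Strongly Star-Convex Optimization

**Theorem 4.** *Suppose Assumptions 1, 2 (with $\mu>0$), 3 and 5 hold. Set $\omega=1$ and $n_0=1$. If Assumption 4 also holds, one may instead set $\omega=0$ and $n_0=\max\{1,\lceil128L/\mu\rceil\}$.*

*For $T\ge2n_0$, let $J=\lfloor\log_2(T/n_0)\rfloor$. Split the run into stages $j=J,J-1,\dots,1$, in this order, of lengths $n_j=\lfloor T/2^j\rfloor$ for $j\ge2$ and $n_1=T-\sum_{j=2}^Jn_j$. At step $i$ of stage $j$, use the threshold $\tau(n_j,u_\delta+j)$ and the stepsize $64(n_j-i+1)/(\mu n_j^2)$. Then, with probability at least $1-\delta$,*

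$$F(x_{T+1})-F_\star=O\left(\frac{\mu D^2n_0^4}{T^4}+\frac{\omega G^2}{\mu T}+\frac{N^2G^2}{\mu T^2}+\frac{\varepsilon_T^2}{\mu}\right).$$

In the smooth setting of [1, Theorem 4], the domain is compact and Assumption 3 holds with $G=(1+2L/\mu)G_1$, so that setting is covered. For large $T$, under the same conditions as in Section 3.2, Theorems 1 and 4 give the exact rate $\Theta(\varepsilon_T^2/\mu)$.

## 4 New Idea in Theoretical Analysis

This section is an informal overview. The proofs are in the appendices.

**Part I: counting.** In the hard instance, only about $n$ of the $T$ gradients are nonzero, and these all have the same length. An ordinary one has a component of relative size $1/\sqrt k$ along the descent direction $h$. With probability of order $1/k$, a nonzero gradient is instead an outlier parallel to $h$.

One outlier cancels about $\sqrt k$ ordinary gradients. So $n/\sqrt k$ outliers erase the signal, and this event has probability about $\exp(-n\ln k/\sqrt k)$. Equating this with $\delta$ gives $n\approx\sqrt k\,\ell/\ln k$. The moment bounds then allow a signal of size $\sigma_{\mathtt s}(n/T)^{1-1/p}$.

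**Part II: adaptive rules.** Counting is not enough when the rule watches the history. After each outlier it can enlarge its step, like a gambler who doubles the stake. We therefore track only the cosine between $x_t$ and $h$, and the slack between that cosine and $1/2$. Steps are measured relative to $\|x_t\|$, and there are three kinds.

- A long step does not help, because an ordinary gradient is nearly orthogonal to both $x_t$ and $h$.
- A step shorter than the slack uses up only a fraction $O(1/\sqrt k)$ of it.
- For any other step, a single outlier multiplies the slack by at least $7/4$.

Raising the slack to a power of order $\ln k$ makes the third gain pay for the probability of the outlier. The resulting barrier loses only a fraction $O(\ln k/\sqrt k)$ in expectation per nonzero gradient, whatever the rule does (Lemma 2).

**Part III: the upper bound.** At the optimal threshold, the confidence term lies in the Poisson range of the clipped martingale. There, each extreme increment costs order $\Lambda$ in log-probability. The Bernstein form of Freedman's inequality, used in [1, 2], charges only a constant. Its Bennett form recovers the missing factor.

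## 5 Conclusion and Limitations

We determined the noise term of Clipped-SGD over all magnitude-based rules, up to absolute constants, in the regime where that term dominates. The confidence term in [1] can be reduced by a power of $\ln(ed)$. The rest of the gap to the minimax rate belongs to the algorithm.

The lower bound does not cover stepsizes that inspect the direction of the current gradient, although the general template in [1] permits them. It also does not cover mini-batching or clipping around a learned center. The upper bounds require the horizon, the confidence level and the problem parameters. Their other terms are not claimed to be optimal, and for small $T$ they can exceed those in [1]. The numerical constants have not been optimized.

## A Missing Proofs for Theorems

The lemmas used here are stated and justified in Appendix B.

### A.1 Lower Bounds

Let $k=\lceil d\rceil$, so that $d\le k\le2d$, and let $h=(1,\dots,1)/\sqrt k$. Define a random unit vector $U$ as follows.

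- With probability $1-\frac1{2k}$, the entries of $\sqrt k\,U$ are independent signs, each with mean $1/\sqrt k$.
- With probability $\frac1{4k}$ each, $U=h$ or $U=-h$.

The first component has mean $h/\sqrt k$ and second moment $\frac1k\big[(1-\frac1k)I+hh^\top\big]$. Hence

$$|U|=h,\qquad \mathbb EU=\bar mh\ \text{ with }\ \bar m\ge\frac1{2\sqrt k},\qquad \mathbb E\,UU^\top\preceq\frac3kI,\qquad \Pr[U=h],\ \Pr[U=-h]\ge\frac1{4k}.\tag{3}$$

Set

$$\lambda=2\ln(4k),\qquad \kappa=\min\Big\{1,\frac{350\lambda}{\sqrt k}\Big\},\qquad q=\min\left\{\frac12,\ \max\Big\{\frac{k}{96T},\frac{\ell}{4\kappa T}\Big\}\right\}.\tag{4}$$

Let $B$ be a Bernoulli variable with mean $q$, independent of $U$. Let $(B_t,U_t)$ be independent copies of $(B,U)$, and put $R=\theta/(q\bar m)$. Finally, define

$$c(y)=\frac{|\langle y,h\rangle|}{\|y\|}\quad(y\ne0),\qquad c(0)=0 .$$

**Proof of Theorem 1.** Let $\rho=\min\{D,\theta/\mu\}$, and take

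$$\mathcal X=\{x:\|x\|\le\rho\},\qquad x_1=0,\qquad f(x)=-\theta\langle h,x\rangle,\qquad g(x;Z)=-RBU .$$

The oracle is unbiased by (3), and it satisfies Assumption 5 by Lemma 1. Since $\mu\rho\le\theta$, the minimizer is $x_\star=\rho h$. The objective is $\mu$-strongly convex, so Assumptions 1–3 hold.

We have $|g_t|=RB_th$, which depends only on $B_t$. The update is

$$x_{t+1}=\Pi_{\mathcal X}\left(\frac{x_t+\eta_t\min\{R,\tau_t\}B_tU_t}{1+\mu\eta_t}\right),$$

and the projection $\Pi_{\mathcal X}$ multiplies its argument by a scalar. For a magnitude-based rule, the iterates thus have the form required by Lemma 3. With probability at least $2\delta$, we get $c(x_t)<1/2$ for all $t\le T+1$.

On this event, $\langle x,h\rangle\le\rho/2$ on the convex hull of the iterates. The function $z\mapsto-\theta z+\frac\mu2z^2$ is nonincreasing on $(-\infty,\rho]$, and $\|x\|^2\ge\langle x,h\rangle^2$. Therefore

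$$F(x)-F_\star\ge\Big(-\frac{\theta\rho}2+\frac{\mu\rho^2}8\Big)-\Big(-\theta\rho+\frac{\mu\rho^2}2\Big)=\frac{\theta\rho}{2}-\frac{3\mu\rho^2}{8}\ge\frac{\theta\rho}8 .\qquad\blacksquare$$

**Proof of Theorem 2.** (i) Let $\phi(x)=\frac{\theta}{2D}\|x\|^2$ for $\|x\|\le2D$, and $\phi(x)=2\theta(\|x\|-D)$ otherwise. Take $x_1=0$ and

$$f(x)=\phi(x)-\theta\langle h,x\rangle,\qquad g(x;Z)=\frac{1-B}{1-q}\nabla\phi(x)-RBU .$$

Then $f$ is convex, $3\theta$-Lipschitz and $(\theta/D)$-smooth. Its minimizer is $Dh$, with $F_\star=-\theta D/2$.

The oracle is unbiased. Because $q\le1/2$, its noise differs from the noise in Lemma 1 by a vector of norm at most $\|\nabla\phi(x)\|\le2\theta\le\sigma_{\mathtt s}/10$. Minkowski's inequality then gives Assumption 5.

The vector $|g_t|$ is a function of $(x_t,B_t)$. If $B_t=0$, then $x_{t+1}$ is a real multiple of $x_t$. If $B_t=1$, then $x_{t+1}=x_t+\eta_t\min\{R,\tau_t\}U_t$. So Lemma 3 applies. On its event, for every $t\le T+1$,

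$$f(x_t)\ge\phi(x_t)-\tfrac\theta2\|x_t\|\ge-\tfrac18\theta D=F_\star+\tfrac38\theta D .$$

(ii) The weights are functions of $B_1,\dots,B_T$, so Lemma 3 applies to the partial sums of $\sum_tw_tg_t$. Now $x_\star=\theta h/\mu$. If $c(\hat x)<1/2$, then

$$F(\hat x)-F_\star=\frac\mu2\|\hat x-x_\star\|^2\ge\frac\mu2\big(1-c(\hat x)^2\big)\frac{\theta^2}{\mu^2}\ge\frac{3\theta^2}{8\mu}.\qquad\blacksquare$$

### A.2 General Convex Optimization

We first compare $N$ with $\psi$. Since $\ell\le u_\delta\le2.3\,\ell$ and $\frac{p-1}2\ln(ed)\le\Lambda\le\ln(ed)$, we have $\psi\le N\le\frac5{p-1}\psi$. Moreover, $(\frac5{p-1})^{1-1/p}\le(\frac5{p-1})^{p-1}\le5$. By (2),

$$\frac{H(n,u)}{n}=\max\left\{\frac{2GN(u)}{n},\ \sigma_{\mathtt s}\Big(\frac{N(u)}n\Big)^{1-\frac1p}\right\},\qquad\text{so}\qquad\frac{H(T,u_\delta)}T\le\frac{2GN}T+5\varepsilon_T .\tag{5}$$

**Proof of Theorem 3.** Write $H=H(T,u_\delta)$, $\bar H=H+\omega G\sqrt T$ and $\eta=D/(33T\bar H)$. In the smooth case, $H\ge2G\ge6LD$, so $\eta T\le1/(2L)$. Thus Lemma 5 applies with $n=T$ in both cases.

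Apply Lemma 6 to the two sequences $y,y'$ of Lemma 5. With probability at least $1-6e^{-u_\delta}=1-\delta$,

$$W_T^\chi(y)\le528H^2\qquad\text{and}\qquad W_T^\chi(y')\le528H^2 .$$

We claim that, on this event, $\chi_t=1$ for all $t$. Under Assumption 3 this is immediate.

Under Assumption 4, we use the pathwise induction of [1, Section 4]. Suppose $\|x_s-x_\star\|\le2D$ for all $s\le t$, which is true for $t=1$. Then $\|\nabla f(x_s)\|\le G_1+3LD=G$ for $s\le t$. Hence $W_t(y')=W^\chi_t(y')\le528H^2$, and (8) gives

$$\|x_{t+1}-x_\star\|^2\le2D^2+\frac{4\cdot528}{33^2}D^2\le4D^2 .$$

This proves the claim, so $W_T(y)\le528H^2$. By (7),

$$F(x_{T+1})-F_\star\le\frac{2D^2}{\eta T^2}+2112\,\eta H^2+16\,\omega\eta G^2T\le\frac{131D\bar H}T .$$

The result follows from (5). $\blacksquare$

### A.3 Strongly Star-Convex Optimization

**Proof of Theorem 4.** We use stages of doubling length, as in [15], and allocate the failure probability geometrically, as in [4].

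Let $x^{(j)}$ be the output of stage $j$. Put $x^{(J+1)}=x_1$ and $\Delta_j=F(x^{(j)})-F_\star$. The stage lengths satisfy $n_j\ge\max\{n_0,T/2^{j+1}\}$. When $\omega=0$, the stepsizes are therefore at most $64/(\mu n_j)\le1/(2L)$.

Assumption 3 gives $\chi_t=1$ for all $t$. Apply Lemmas 5 and 6 to each stage, conditionally on its past, with $\eta=64/(\mu n_j^2)$ and $u=u_\delta+j$. The total failure probability is at most $\sum_{j\ge1}3e^{-u_\delta-j}\le\delta$. Outside the failure event, for every $j$,

$$\Delta_j\le\frac\mu{32}\|x^{(j+1)}-x_\star\|^2+O\left(\frac{H(n_j,u_\delta+j)^2}{\mu n_j^2}+\frac{\omega G^2}{\mu n_j}\right).$$

We have $N(u_\delta+j)\le(1+j)N$. By (5), the last term is $O\big(4^j(1+j)^2E\big)$, where

$$E=\frac{H(T,u_\delta)^2}{\mu T^2}+\frac{\omega G^2}{\mu T}.$$

The first term is at most $\mu D^2/32$ for $j=J$. For $j<J$, it is at most $\Delta_{j+1}/16$ by Assumption 2. Unrolling the recursion gives

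$$\Delta_1\le\frac{\mu D^2}{2\cdot16^{J}}+O\Big(E\sum_{j\ge1}4^{-j}(1+j)^2\Big).$$

The series converges, and $2^{J+1}>T/n_0$. Applying (5) to $E$ completes the proof. $\blacksquare$

## B Theoretical Analysis

### B.1 Lemmas for the Lower Bounds

We keep the notation of Appendix A.1.

**Lemma 1.** *Suppose $T\ge\psi$ and $\theta\le\varepsilon_T/2600$. Then $\theta\le\sigma_{\mathtt s}/20$, and $\xi=\theta h-RBU$ satisfies*

$$(\mathbb E\|\xi\|^p)^{1/p}\le\sigma_{\mathtt l}/2,\qquad(\mathbb E|\langle v,\xi\rangle|^p)^{1/p}\le\sigma_{\mathtt s}/2\quad\text{for all }\|v\|=1 .$$

*Proof.* Since $\ln(4k)\le3\ln(ed)$, we have $1/\kappa\ge\sqrt d/(2100\ln(ed))$. Together with $T\ge\psi$, (4) gives $q\ge\psi/(16800\,T)$. Now $1-1/p\le1/2$ and $\sqrt{16800}<130$, so

$$\theta\le\frac{\sigma_{\mathtt s}\,q^{1-1/p}}{20},\qquad Rq^{1/p}=\frac{\theta\,q^{1/p-1}}{\bar m}\le\frac{\sqrt k\,\sigma_{\mathtt s}}{10}.$$

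Centering at most doubles an $L^p$ norm. Thus the first quantity in the lemma is at most $2Rq^{1/p}\le\sqrt2\,\sigma_{\mathtt l}/5$. By (3) and $p\le2$, the second is at most $2Rq^{1/p}\sqrt{3/k}\le\sqrt3\,\sigma_{\mathtt s}/5$. $\blacksquare$

Define the slack and the barrier by

$$s(y)=\tfrac12-\max\{c(y),\tfrac14\},\qquad\Psi(y)=\big(\max\{4s(y),0\}\big)^\lambda\in[0,1].$$

Then $\Psi(0)=1$, and $\Psi(y)>0$ exactly when $c(y)<1/2$. Both $c$ and $\Psi$ are invariant under multiplication by a nonzero real number.

**Lemma 2.** *For all $y\in\mathbb R^k$ and $a,b\in\mathbb R$,*

$$\mathbb E\,\Psi(ay+bU)\ge(1-\kappa)\Psi(y).$$

*Proof.* We may assume $\kappa<1$, $\Psi(y)>0$ and $b\ne0$.

If $ay=0$, then $\Psi(bU)=1$ whenever $|\langle U,h\rangle|\le1/4$. By (3) and Markov's inequality, this has probability at least $1-4\sqrt{3/k}\ge1-\kappa$.

Otherwise, by scale invariance, we may assume that $\|y\|=1$, that $c\triangleq\langle y,h\rangle\ge0$, and that the new vector is $y'=y+bU$. Write

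$$w=|b|,\qquad\gamma=\max\{c,\tfrac14\},\qquad s=s(y)=\tfrac12-\gamma\in(0,\tfrac14].$$

*Case 1: $s\le w\le1/8$.* Here $c=\gamma\in[3/8,1/2)$. With probability at least $1/(4k)$, we have $y'=y-wh$. In that event $\|y'\|^2=1-2cw+w^2\ge(1-cw)^2$, and so

$$c(y')\le\frac{c-w}{1-cw}=c-\frac{w(1-c^2)}{1-cw}\le c-\frac34s .$$

Hence $s(y')\ge\min\{\frac14,\frac74s\}=\frac74s$. Since $\ln\frac74>\frac12$, we have $(7/4)^\lambda\ge4k$. It follows that $\mathbb E\Psi(y')\ge\Psi(y)$.

*Case 2: $w<s$ or $w>1/8$.* Put $\alpha=|\langle U,h\rangle|$, $\beta=|\langle U,y\rangle|$ and $\zeta=\alpha+\beta$. By (3), $\mathbb E\zeta\le3.5/\sqrt k$.

Consider first the event $\zeta\le1/100$. On it,

$$c(y')\le\frac{\gamma+w\alpha}{\sqrt{1-2w\beta+w^2}} .\tag{6}$$

Suppose $w>1/8$. Using $\gamma\ge1/4$ and $\alpha\le\gamma/25$, we obtain

$$2\gamma\alpha+2\gamma^2\beta\le\frac\gamma{50}\le\frac18\cdot0.99\,\gamma^2\le w(\gamma^2-\alpha^2).$$

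This is equivalent to $(\gamma+w\alpha)^2\le\gamma^2(1-2w\beta+w^2)$. So $c(y')\le\gamma$ by (6), and $s(y')\ge s$.

Suppose instead $w<s$. The denominator in (6) is at least $1-w\beta\ge1/2$. Therefore

$$c(y')\le\gamma+\frac{w(\alpha+\gamma\beta)}{1-w\beta}\le\gamma+2s\zeta,\qquad\text{so}\qquad s(y')\ge(1-2\zeta)s .$$

In both subcases, Bernoulli's inequality gives $\Psi(y')\ge(1-2\lambda\zeta)\Psi(y)$.

On the event $\zeta>1/100$, we have $1-100\lambda\zeta<0\le\Psi(y')$. Thus $\Psi(y')\ge(1-100\lambda\zeta)\Psi(y)$ for every value of $U$. Taking expectations finishes the proof. $\blacksquare$

**Lemma 3.** *Let $\mathcal G_t$ be generated by an independent seed, by all of $B_1,\dots,B_T$, and by $U_1,\dots,U_t$. Let $y_1=0$. Suppose that $y_{t+1}$ is a $\mathcal G_t$-measurable real multiple of $a_ty_t+b_tB_tU_t$, where $a_t,b_t$ are real and $\mathcal G_{t-1}$-measurable. Then*

$$\Pr\big[c(y_t)<\tfrac12\text{ for all }t\le T+1\big]\ge2\delta .$$

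*Proof.* Let $A_t$ be the event that $c(y_s)<1/2$ for all $s\le t$. We prove two bounds on $\Pr[A_{T+1}]$.

*First bound.* Let $M_t=\Psi(y_t)\mathbf 1_{A_t}$. Then $M_1=1$ and $M_{t+1}=\Psi(y_{t+1})\mathbf 1_{A_t}$. Multiplication by a scalar never decreases $\Psi$, and $U_t$ is independent of $\mathcal G_{t-1}$. So Lemma 2 gives

$$\mathbb E[M_{t+1}\mid\mathcal G_{t-1}]\ge(1-\kappa B_t)M_t .$$

All $B_t$ are $\mathcal G_0$-measurable. Iterating, and using $q\kappa\le1/2$,

$$\Pr[A_{T+1}]\ge\mathbb EM_{T+1}\ge\mathbb E\prod_{t=1}^T(1-\kappa B_t)=(1-q\kappa)^T\ge e^{-2q\kappa T}.$$

*Second bound.* Let $\hat y=y_t/\|y_t\|$, with $\hat y=0$ if $y_t=0$. Let $\perp$ denote projection onto the orthogonal complement of $\hat y$. The squared length of the projection of $h$ onto $\operatorname{span}(y_t,U_t)$ equals $c(y_t)^2+\Gamma_t$, where

$$\Gamma_t=\frac{\langle h^\perp,U_t\rangle^2}{1-\langle\hat y,U_t\rangle^2}\le1 ,$$

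and $\Gamma_t=0$ if the denominator vanishes. Hence $c(y_{t+1})^2\le c(y_t)^2+B_t\Gamma_t$.

Separating the cases $\langle\hat y,U_t\rangle^2\le1/2$ and $\langle\hat y,U_t\rangle^2>1/2$ shows that

$$\Gamma_t\le2\langle h^\perp,U_t\rangle^2+2\langle\hat y,U_t\rangle^2 .$$

By (3), $\mathbb E[\Gamma_t\mid\mathcal G_{t-1}]\le12/k$. Markov's inequality for $\sum_tB_t\Gamma_t$ now gives

$$\Pr[A_{T+1}]\ge1-\frac{48\,qT}{k}.$$

By (4), either $q\le\ell/(4\kappa T)$ or $q\le k/(96T)$. In the first case, the first bound is at least $\sqrt\delta\ge2\delta$. In the second case, the second bound is at least $1/2\ge2\delta$. $\blacksquare$

### B.2 Lemmas for the Upper Bounds

Consider $n$ steps of Algorithm 1 with a deterministic schedule. Write $\mathbb E_{t-1}$ for expectation given the first $t-1$ samples, and define

$$e_t^{\mathrm u}=\hat g_t-\mathbb E_{t-1}\hat g_t,\qquad e_t^{\mathrm b}=\mathbb E_{t-1}\hat g_t-\nabla f(x_t),\qquad\chi_t=\mathbf 1\{\|\nabla f(x_t)\|\le G\}.$$

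For a predictable sequence $y=(y_t)$ in the unit ball, let

$$W_t(y)=8\max_{t'\le t}\Big(\sum_{s\le t'}\langle e_s^{\mathrm u},y_s\rangle\Big)^2+2\sum_{s\le t}\|e_s^{\mathrm u}\|^2+4\Big(\sum_{s\le t}\|e_s^{\mathrm b}\|\Big)^2 .$$

Let $W_t^\chi(y)$ be the same expression with $e_s^{\mathrm u}$ and $e_s^{\mathrm b}$ multiplied by $\chi_s$. Both quantities are nondecreasing in $t$.

The next lemma is a variant of the clipping estimates in [2], with a short proof.

**Lemma 4.** *Suppose Assumption 5 holds, and let $m=1/\sqrt d$. Suppose the threshold satisfies $\tau\ge2G/m$, and let $\nu=(\sigma_{\mathtt l}/\tau)^p$. On $\{\chi_t=1\}$, for every predictable $v$ with $\|v\|\le1$,*

$$\|e_t^{\mathrm u}\|\le2\tau,\qquad\|e_t^{\mathrm b}\|\le4m\nu\tau,\qquad\mathbb E_{t-1}\|e_t^{\mathrm u}\|^2\le\tfrac32\nu\tau^2,\qquad\mathbb E_{t-1}\langle v,e_t^{\mathrm u}\rangle^2\le4m^p\nu\tau^2 .$$

*Proof.* The first bound follows from $\|\hat g_t\|\le\tau$. For the others, work conditionally on the past. Let $\xi=g_t-\nabla f(x_t)$ and $A=\{\|\xi\|>\tau/2\}$, so that $\Pr[A]\le2^p\nu$. Write $\hat g_t=\alpha g_t$ with $\alpha\in(0,1]$. Outside $A$ we have $\alpha=1$. Note also that $\sigma_{\mathtt s}=m\tau\nu^{1/p}$.

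Since $e_t^{\mathrm b}=-\mathbb E[(1-\alpha)g_t]$, Hölder's inequality gives

$$|\langle v,e_t^{\mathrm b}\rangle|\le\sigma_{\mathtt s}\Pr[A]^{1-1/p}+G\Pr[A]\le4m\nu\tau .$$

Let $z=\hat g_t-\nabla f(x_t)$. Clipping is the projection onto a ball containing $\nabla f(x_t)$, so $\|z\|\le\min\{\|\xi\|,\frac32\tau\}$. Hence

$$\mathbb E\|z\|^2\le(\tfrac32\tau)^{2-p}\sigma_{\mathtt l}^p\le\tfrac32\nu\tau^2 .$$

Next, $z=\alpha\xi-(1-\alpha)\nabla f(x_t)$, so $|\langle v,z\rangle|\le|\langle v,\xi\rangle|+G\mathbf 1_A$. The right-hand side has $L^p$ norm at most $\sigma_{\mathtt s}+2G\nu^{1/p}\le2\sigma_{\mathtt s}$. Therefore

$$\mathbb E\langle v,z\rangle^2\le(\tfrac32\tau)^{2-p}(2\sigma_{\mathtt s})^p\le4m^p\nu\tau^2 .$$

Finally, $e_t^{\mathrm u}=z-\mathbb Ez$, and centering does not increase second moments. $\blacksquare$

We take the following pathwise inequalities from [1].

**Lemma 5** ([1, Lemma 4], for linear decay). *Suppose Assumptions 1 and 2 hold, and let $\eta_t=\eta(n-t+1)$. Suppose either that Assumption 3 holds and $\omega=1$, or that $f$ is $L$-smooth on $\mathcal X$, $\eta n\le1/(2L)$ and $\omega=0$. Then there are predictable sequences $y,y'$ in the unit ball such that, on every sample path,*

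$$F(x_{n+1})-F_\star\le\frac{2\|x_1-x_\star\|^2}{\eta n^2}+4\eta W_n(y)+16\,\omega\eta G^2n,\tag{7}$$

*and, for all $t\le n$,*

$$\|x_{t+1}-x_\star\|^2\le2\|x_1-x_\star\|^2+4\eta^2n^2W_t(y')+16\,\omega\eta^2n^3G^2 .\tag{8}$$

The lemma in [1] is stated with weights $v_t^2=\eta_n/\sum_{s\ge t}\eta_s$ and $v_0=v_1$. For linear decay, $v_0^2\le2/n^2$, $v_{t-1}\eta_t\le v_t\eta_t\le\sqrt2\,\eta$ and $\eta_t\le\eta n$. Absorbing the factors $v_{t-1}\eta_t/(\sqrt2\,\eta)$ and $\eta_t/(\eta n)$ into the predictable vectors gives the form above.

**Lemma 6.** *Suppose Assumption 5 holds. Let $u\ge1$, and use the threshold $\tau=\tau(n,u)$ at every step. For every predictable sequence $y$ in the unit ball, with probability at least $1-3e^{-u}$,*

$$W_n^\chi(y)\le528\,H(n,u)^2 .$$

*Proof.* In this proof, write $N=N(u)$ and $H=H(n,u)=mN\tau$. By (2), Lemma 4 applies and $n\nu\le N$. We also have $u/\Lambda\le mN$ and $d\le N$. Since $\Lambda\le1+\ln\sqrt d\le\sqrt d$, we have $u\le N$ as well.

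*Bias.* By Lemma 4, $\sum_t\chi_t\|e_t^{\mathrm b}\|\le4m\tau n\nu\le4H$.

*Squares.* The variables $Y_t=\chi_t\|e_t^{\mathrm u}\|^2/(4\tau^2)$ lie in $[0,1]$ and satisfy $\mathbb E_{t-1}Y_t\le3\nu/8$. By the second part of Lemma 7, with probability at least $1-e^{-u}$,

$$\sum_t\chi_t\|e_t^{\mathrm u}\|^2\le4\tau^2\big(u+\tfrac38(e-1)N\big)\le7\tau^2N\le7H^2 .$$

The last step uses $m^2N\ge1$.

*Martingale.* Apply the first part of Lemma 7 to $\pm\chi_t\langle e_t^{\mathrm u},y_t\rangle$, with $b=2\tau$ and $V=4m^p\nu\tau^2$. By the choice of $\Lambda$, we have $e^\Lambda=e\,m^{1-p}$. Hence, with probability at least $1-2e^{-u}$,

$$\max_{t\le n}\Big|\sum_{s\le t}\chi_s\langle e_s^{\mathrm u},y_s\rangle\Big|\le\frac{2\tau}\Lambda\big(u+e\,mN\big)\le(2+2e)H\le7.5\,H .$$

Adding the three contributions gives $8(7.5)^2+2\cdot7+4\cdot16=528$. $\blacksquare$

## C Technical Lemmas

The following estimates are standard. The first is the Bennett form of Freedman's inequality [16].

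**Lemma 7.** *Let $u,\Lambda,b>0$.*

*(i) Let $X_1,\dots,X_n$ be martingale differences with $X_t\le b$ and $\mathbb E_{t-1}X_t^2\le V$. With probability at least $1-e^{-u}$,*

$$\max_{t\le n}\sum_{s\le t}X_s\le\frac b\Lambda\Big(u+\frac{nV}{b^2}e^\Lambda\Big).$$

*(ii) Let $Y_1,\dots,Y_n\in[0,1]$ be adapted, with $\mathbb E_{t-1}Y_t\le a$. With probability at least $1-e^{-u}$,*

$$\sum_{t\le n}Y_t\le u+(e-1)na .$$

*Proof.* (i) The function $x\mapsto(e^x-1-x)/x^2$ is increasing. Therefore

$$\mathbb E_{t-1}e^{\Lambda X_t/b}\le1+\frac V{b^2}(e^\Lambda-1-\Lambda)\le\exp\Big(\frac V{b^2}e^\Lambda\Big).$$

So $\exp\big(\frac\Lambda b\sum_{s\le t}X_s-\frac{tV}{b^2}e^\Lambda\big)$ is a nonnegative supermartingale starting at $1$, and Ville's inequality gives the claim.

(ii) By convexity, $\mathbb E_{t-1}e^{Y_t}\le1+(e-1)a\le e^{(e-1)a}$. Apply Markov's inequality to $\exp(\sum_tY_t)$. $\blacksquare$
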